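# Overprovisioned 2-D Power Grids with Gaussian Sources: Nonlinear Control and Exact Outage Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid fed by intermittent sources must sometimes use backup generation or overload a line. Kanoria, Montanari, Tse and Zhang bounded the cost of these events using linear control and cutsets. We study their model on the two-dimensional grid, with DC power flow, free dumping of energy, i.i.d. $\mathsf N(\mu,\sigma^2)$ net generation, and line capacity $C$ with $C/\sigma\to\infty$. Without storage, if $\mu=o(C)$ and $(\sigma/C)\log(C/\mu)\to m$, the optimal cost is
$$\sigma\exp\Big\{-\big[\,8(1-m/\sqrt{2\pi})_+^2+o(1)\big]\,C^2/\sigma^2\Big\}.$$
For $m<\sqrt{2\pi}$ this exponent exceeds that of every translation-invariant linear filter by an unbounded factor. With storage, and under an explicit condition that $\mu>0$ is not too small, a causal scheme attains the single-node cutset exponent, including its constant.

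## 1 Introduction

A network supplied by wind and sun can absorb their fluctuations by moving energy between locations, by storing it, or by producing slightly more than it needs on average. Kanoria, Montanari, Tse and Zhang [1] introduced a model in which these resources are measured by a line capacity $C$, a storage capacity $S$ and an overprovisioning $\mu$. Two features of the model matter on a meshed network.

**Flows cannot be routed.** Power flows are differences of phases. Once the injections are fixed, so is the load on every line.

**Dumping is free.** A shortfall at a node is charged, but discarded energy is not. A controller may therefore discard energy in order to reshape the flows.

The Linear-Quadratic (LQ) design of [1] does not exploit this asymmetry. On the 2-D grid without storage, with sources of unit variance, its cost decays with an exponent of order $C^2/\log(C/\mu)$ [1, Theorem 4]. The unconditional converse allows order $C^2$ [1, Theorem 8]. When $\mu$ is exponentially small in $C$, this is the difference between $C$ and $C^2$. For $S\asymp C$ the order is determined in [1], but the constant is not. Later work on storage networks treats online control, the marginal value of storage and resistive losses [2, 3, 4]. To our knowledge it does not improve these exponents.

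We work with i.i.d. Gaussian sources on the 2-D grid, in the limit of large $C$. We prove:

- the exact exponent without storage, for $\mu=o(C)$, down to the threshold $\log(C/\mu)\sim\sqrt{2\pi}\,C$, beyond which it is $o(C^2)$;
- the exact exponent with storage, when $\mu$ satisfies condition (5) below;
- that the line capacity needed to serve all random demands in a box of radius $L$, with free dumping and free supply at the boundary, is asymptotic to $\log L/\sqrt{2\pi}$.

For ordinary network flow, the capacity in the last item has order $(\log L)^{3/4}$. This is the Leighton–Shor phenomenon [5], in the form given by Ding and Wirth [6]; see [7] for finer asymptotics. The same estimate rules out the probabilistic conjecture on which [1] based its stronger converse. Our converse uses the phase constraint instead.

Several of our tools have classical origins. Lemma 3.1 adapts the transport proof of the isoperimetric inequality, whose lattice versions are due to Hamamuki [8] and to Petrache and Gómez [9]. Bourgain and Brezis [10] discovered that bounded planar flows with prescribed $L^2$ divergence exist but cannot be chosen linearly; explicit constructions by splitting the data appear in [11]. Lemma 5.1 is in the spirit of the analytic cutoffs used to interpolate Hardy spaces [12]. Lemma A.1 is Maurey's infimum-convolution argument [13] run sequentially, as in the online concentration of [14].

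Sections 2 and 4 suffice for reading the results.

## 2 Model and Problem Formulation

The network is the torus $V=(\mathbb Z/n\mathbb Z)^2$, with nearest-neighbor edges $E$ and unit susceptances. Edges are oriented rightward or upward, and $\nabla\phi(e)$ is the value of $\phi$ at the head of $e$ minus its value at the tail. Given phases $\phi$, line $e$ carries power of magnitude $|\nabla\phi(e)|$, and node $x$ receives
$$\Delta\phi(x)=\operatorname{div}\nabla\phi(x)=\sum_{y\sim x}(\phi(y)-\phi(x)).$$

The net generations $Z_x(t)$ are i.i.d. $\mathsf N(\mu,\sigma^2)$ with $\mu\ge0$. Storage starts at $\mathcal B(0)=0$. After seeing $Z(0),\dots,Z(t)$, a *scheme* chooses $\phi(t)$ and $\mathcal B(t+1)\in[0,S]^V$. The remaining energy is
$$W(t)=Z(t)+\Delta\phi(t)-\big(\mathcal B(t+1)-\mathcal B(t)\big).\tag{1}$$
Its positive part is dumped and its negative part is supplied by fast generation. The cost is
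$$\varepsilon_{\rm tot}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\Big\{\frac1{|V|}\sum_x (W_x(t))_-+\frac1{|E|}\sum_e(|\nabla\phi(t)(e)|-C)_+\Big\}.$$
This is the model of [1], with the phases as controls and a time average in place of a limit. Let $\varepsilon^*=\limsup_n\inf\varepsilon_{\rm tot}$, the infimum being over schemes. All our bounds hold for every sufficiently large $n$. We call $\log(\sigma/\varepsilon^*)$ the *outage exponent*.

In proofs we scale to $\sigma=1$ and write $D=\mu-Z$ for the *demand*, which is standard Gaussian. Let $Q_r=\mathbb Z^2\cap[-r,r]^2$. The letter $\kappa$ denotes positive absolute constants that may change between occurrences, and $\kappa_\delta$ may also depend on $\delta$. Phases are always selected from a polyhedron determined by the data. Taking the point of least norm makes the selection measurable.

We use the potential kernel $a$ of $\mathbb Z^2$ [15, Section 4.4], normalized so that
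$$\Delta a=\mathbf 1_{\{0\}},\qquad a(x)=\tfrac1{2\pi}\log|x|+\text{const}+O(|x|^{-2}).\tag{2}$$
Its first differences are $x_k/(2\pi|x|^2)+O(|x|^{-2})$, and its second differences are $O((1+|x|)^{-2})$. Every finitely supported $u$ satisfies $u=a*\Delta u$.

## 3 Monge–Ampère Design

We will split the demand into a typical part and a remainder of controlled Euclidean norm. This section shows how to serve the remainder and how to combine solutions found in different boxes.

### 3.1 Convex phase profiles

The four lines at a node can deliver $4C$ to it. With free dumping, the grid can serve every demand vector of that Euclidean norm.

**Lemma 3.1.** *Let $c>0$, and let $f\ge0$ be supported in $\{x\in\mathbb Z^2:\|x\|_1\le\rho\}$, with $\|f\|_2\le4c$. There is $\psi:\mathbb Z^2\to\mathbb R$ such that*
$$\Delta\psi\ge f,\qquad|\nabla\psi|\le c,\qquad\big|\psi(x)-c\|x\|_1\big|\le c\rho .$$

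*Proof.* Increasing $f$, assume $\|f\|_2=4c$. Let $A$ be its support. The square $K=[-c,c]^2$ has area $\sum_yf(y)^2/4$. For $b\in\mathbb R^A$ put $g_b(q)=\max_{y\in A}(q\cdot y-b_y)$, and let $P_y\subseteq K$ be the set where $y$ attains the maximum. The function
$$b\mapsto\int_Kg_b(q)\,dq+\tfrac14\sum_yb_yf(y)^2$$
is convex and differentiable, and is unchanged by adding a constant to $b$. It is coercive on $\{\min_yb_y=0\}$, so it has a minimizer there. The gradient vanishes at this point, which says that $P_y$ has area $f(y)^2/4$ for every $y$. Also $|g_b|\le c\rho$ on $K$.

Define $\psi(x)=\max_{q\in K}(q\cdot x-g_b(q))$. The last two claims are immediate, and $\Delta\psi\ge0$ by convexity.

If $x\in A$, every $q\in P_x$ attains the maximum defining $\psi(x)$. Hence $\psi(x\pm e_k)\ge\psi(x)\pm q_k$ for all such $q$. The second difference of $\psi$ in direction $k$ is therefore at least the width $d_k$ of $P_x$ in that direction. Thus
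$$\Delta\psi(x)\ge d_1+d_2\ge2\sqrt{d_1d_2}\ge2\sqrt{\operatorname{area}(P_x)}=f(x).\qquad\square$$

This profile draws power from infinity. We now draw it from a small surplus at each node.

**Lemma 3.2.** *Let $\delta\in(0,1)$, let $\ell\ge2$ be an integer, and let $f\ge0$ be finitely supported with $\|f\|_2\le4c$. There is $\phi:\mathbb Z^2\to\mathbb R$ such that*
$$\Delta\phi\ge f-\kappa c/\ell,\qquad|\nabla\phi|\le(1+\kappa\delta)c,\qquad|\phi|\le\kappa_\delta\,c\ell .$$

*Proof.* First let $f,\psi$ be as in Lemma 3.1, with $\rho$ a positive integer. Let $h$ be the $C^1$ function that has slope $1$ up to $2c\rho$, has $h''=-1/(c\rho)$ on $(2c\rho,3c\rho)$, and vanishes from $3c\rho$ on. Then $h(\psi)$ vanishes for $\|x\|_1\ge4\rho$, its differences are at most $c$, and $|h(\psi)|\le4c\rho$.

Taylor's formula gives $\Delta h(\psi)\ge h'(\psi)\Delta\psi-2c/\rho$. Since $h'(\psi)=1$ on the support of $f$,
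$$\Delta h(\psi)\ge f-(2c/\rho)\,\mathbf 1\{\|x\|_1\le4\rho\}.\tag{3}$$

For general $f$, tile $\mathbb Z^2$ by $\ell\times\ell$ squares. Each lies in an $\ell^1$ ball of radius $\ell$. Call a square *light* if $f$ has norm at most $4\delta c$ on it, and *heavy* otherwise. Apply the preceding construction to each light square, with parameters $(\delta c,\ell)$. Each node lies in at most $\kappa$ of the resulting balls of radius $4\ell$. The sum of these profiles therefore has differences at most $\kappa\delta c$ and size at most $\kappa c\ell$. It serves the light squares up to an error $\kappa c/\ell$ per node.

There are at most $\delta^{-2}$ heavy squares. Cover each by a ball, all of common radius $\rho=\ell$. While two centers are within distance $8\rho$, delete one of them and multiply $\rho$ by $9$. This preserves the covering and ends with $\ell\le\rho\le9^{1/\delta^2}\ell$.

Assign each heavy square to one ball containing it, and apply the construction to each ball with parameters $(c,\rho)$. The concentric balls of radius $4\rho$ are disjoint. By (3), the sum of these profiles has error at most $2c/\ell$; its differences are at most $c$ and its size is at most $4c\rho$. Add the two sums. $\square$

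### 3.2 From boxes to the network

A *local scheme* with parameters $(L,C',A,\mu',p)$, where $\mu'\ge0$, observes the demands on $Q_L$ in slots $0\le t<2L$. It starts from deterministic levels $B(0)\in[0,S]^{Q_L}$. It causally chooses $B(t+1)\in[0,S]^{Q_L}$ and phases $\phi(t)$ on $Q_{L+1}$, with $|\nabla\phi|\le C'$ and $|\phi|\le A$. In each slot, either
$$\Delta\phi(t)-\big(B(t+1)-B(t)\big)\ge D(t)-\mu'\quad\text{on }Q_L,\tag{4}$$
or the scheme is *idle*, meaning that $\phi(t)=0$ and $B(t+1)=B(t)$. In each slot, (4) fails with probability at most $p\in(0,1]$.

**Lemma 3.3.** *There is an absolute constant $\kappa_1$ with the following property. If a local scheme satisfies $C'+\kappa_1A/L\le C$ and $\mu'+\kappa_1(C+S)/L\le\mu$, then $\varepsilon^*\le\kappa\,p\sqrt{\log(2/p)}$.*

*Proof.* Fix a smooth $\chi\ge0$ supported in $(-1,1)$ whose integer translates sum to $1$. Put
$$\omega(x,t)=L^{-3}\chi(x_1/L)\,\chi(x_2/L)\,\chi(t/L-1).$$
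These weights sum to $1$. Their first and second differences have $\ell^1$ norms at most $\kappa/L$ and $\kappa/L^2$.

Run a copy of the local scheme with every center $z\in V$ and every starting time $s\ge0$. Set
$$\phi_x(t)=\sum_{z,s}\omega(x-z,t-s)\,\phi^{z,s}_x(t),\qquad \mathcal B_x(t+1)=\sum_{z,s}\omega(x-z,t-s)\,B^{z,s}_x(t+1).$$
This scheme is causal and keeps storage in $[0,S]$. The discrete product rule gives $|\nabla\phi|\le C'+\kappa A/L$, so no line is overloaded if $\kappa_1$ is large.

For $t\ge2L$, the product rule also shows that $\Delta\phi(t)-(\mathcal B(t+1)-\mathcal B(t))$ differs from the weighted average of the left sides of (4) by at most
$$\kappa\,(C'/L+A/L^2+S/L)\le\kappa(C+S)/L .$$
Hence $(W_x(t))_-$ is at most $|D_x(t)|$ times the total weight of the copies for which (4) fails. Finally, $\mathbb E\{|D_x(t)|\mathbf 1_{\mathsf E}\}\le\kappa p\sqrt{\log(2/p)}$ whenever $\mathbb P(\mathsf E)\le p$. $\square$

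## 4 The 2-D Grid: Overview of Results

In Theorems 1 and 2, $C/\sigma\to\infty$ and the other parameters may vary with $C$.

**Theorem 1 (no storage).** *Let $S=0$, $\mu/C\to0$ and $(\sigma/C)\log(C/\mu)\to m\in[0,\infty]$. Then*
$$\frac{\sigma^2}{C^2}\log\frac\sigma{\varepsilon^*}\ \longrightarrow\ 8\Big(1-\frac m{\sqrt{2\pi}}\Big)_+^2 .$$

**Theorem 2 (with storage).** *Let $S\ge0$ and $\mu>0$ satisfy*
$$\log\Big(2+\frac{C+S}\mu\Big)\cdot\log\Big(2+\frac C{S+\mu}\Big)=o(C^2/\sigma^2).\tag{5}$$
*Then $\log(\sigma/\varepsilon^*)=(1+o(1))\,\mathcal I$, where*
$$\mathcal I=\min_{T\in\{1,2,\dots\}}\frac{\big(S+(4C+\mu)T\big)^2}{2T\sigma^2}.$$

The schemes attaining these exponents never overload a line. The lower bounds on the cost hold even for controllers that know the future.

| Regime | Achieved in [1] | Unconditional converse in [1] | Exact value |
|---|---|---|---|
| $S=0$, $\log\frac C\mu=o(C)$ | $\pi C^2/\log\frac C\mu$ | $O(C^2)$ | $8C^2$ |
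| $S=0$, $\log\frac C\mu\sim mC$, $0<m<\sqrt{2\pi}$ | $\pi C/m$ | $O(C^2)$ | $8(1-m/\sqrt{2\pi})^2C^2$ |
| $S\asymp C$, $\log\frac C\mu=o(C^2)$ | $\Theta(C^2)$ | $O(C^2)$ | $\min_T(S+4CT)^2/(2T)$ |

*Table 1. Outage exponents to leading order, for $\sigma=1$ and $\mu=o(C)$.*

Theorem 1 has a simple reading. The surplus must be collected over a distance of about $C/\mu$. The fluctuations on smaller scales use up $\sigma\log(C/\mu)/\sqrt{2\pi}$ of each line's capacity. The exponent is the single-node cutset exponent for the capacity that remains. The next theorem isolates this loss.

**Theorem 3 (typical demands).** *Let $D$ be i.i.d. standard Gaussian on $Q_L$, and fix $\delta\in(0,1)$. With probability tending to $1$ as $L\to\infty$:*

*(a) There is $\phi$ on $Q_{L+1}$ with $\Delta\phi\ge D$ on $Q_L$, $\ |\nabla\phi|\le(1+\delta)\log L/\sqrt{2\pi}$, and $|\phi|\le\delta L\log L$.*

*(b) Every $\phi$ on $Q_{L+1}$ with $\Delta\phi\ge D$ on $Q_L$ has $\max|\nabla\phi|\ge(1-\delta)\log L/\sqrt{2\pi}$.*

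Very little storage removes the loss. Take $\sigma=1$ and $\mu=e^{-mC}$ with any fixed $m>0$. By Theorem 2, every $S=o(C)$ with $\log(C/S)=o(C)$ restores the exponent $8C^2$.

We do not treat non-Gaussian sources, or storage outside condition (5), in particular $\mu=0$. For $m\ge\sqrt{2\pi}$, Theorem 1 says only that the exponent is $o(C^2/\sigma^2)$. We make no claim of computational efficiency.

## 5 Performance of the Nonlinear Scheme

### 5.1 Typical demands

We prove Theorem 3(a) by duality. For ordinary network flow, a dual variable decomposes into its level sets, which are cuts. That decomposition is not available under the phase constraint. The dual variable is instead a complex function $F$, whose price is essentially $\|\bar\partial F\|_1$. Here we identify $\mathbb R^2$ with $\mathbb C$ and write $\bar\partial=\partial_1+i\partial_2$.

Free dumping forces $\operatorname{Re}F\ge0$. We use this to cut $F$ into bounded layers at almost no increase in price.

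**Lemma 5.1.** *For each $\delta>0$ there are functions $\Theta_s$, $s\in\mathbb R$, holomorphic in $\{\operatorname{Re}\zeta>0\}$ and $C^1$ on its closure, such that on the closure*
$$\int\Theta_s(\zeta)\,ds=\zeta,\qquad\int|\Theta_s'(\zeta)|\,ds\le1+\delta,\qquad|\Theta_s(\zeta)|\le\kappa_\delta\min(e^s,\,e^{-s}|\zeta|^2).$$

*Proof.* Choose $\tau$ with $e^{\pi^2/(8\tau^2)}\le1+\delta$. Let $\gamma$ be the $\mathsf N(0,\tau^2)$ density, extended to an entire function. Define $\Theta_s(0)=0$ and $\Theta_s'(\zeta)=\gamma(\log\zeta-s)$, using the principal logarithm. Since $|\arg\zeta|\le\pi/2$,
$$|\Theta_s'(\zeta)|\le(1+\delta)\,\gamma(\log|\zeta|-s).$$
This proves the second claim and shows that $\Theta'_s$ extends continuously by $0$ at the origin.

Shifting the contour gives $\int\Theta_s'(\zeta)\,ds=1$ for $\zeta\ne0$. Integrating along $[0,\zeta]$ proves the first claim. The third follows from $\int_0^\infty\gamma(\log r-s)\,dr=e^{s+\tau^2/2}$ and from $\gamma(x)\le\kappa_\delta e^x$ for real $x$. $\square$

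*Proof of Theorem 3(a).* Put $N=\log L$, $J=\lceil N\rceil$, $t_*=(1+\delta)N/\sqrt{2\pi}$ and $\Omega=[-2L,2L]^2$. Extend $D$ by zero outside $Q_L$. For a function on nodes or faces, a tilde denotes the extension that is constant on the unit square centered at each node or face. Let $\beta$ be a smooth even probability density supported in $\{|z|\le N^2\}$, with $\|\nabla\beta\|_1\le\kappa N^{-2}$.

**Step 1: the noise at each scale.** For $0<j<J$ let
$$X_j=\frac{(1-e^{-2j}|z|^2)_+}{2\pi z}*\tilde D,$$
and let $D_j(z)$ be the average of $\tilde D$ over the disc of radius $e^j$ about $z$. Set $X_0=0$, $D_0=\tilde D$, $X_J=(2\pi z)^{-1}*\tilde D$ and $D_J=0$. Since $\bar\partial(2\pi z)^{-1}$ is the unit mass at the origin,
$$\tilde D=\bar\partial X_j+D_j\qquad(0\le j\le J)\tag{6}$$
in the sense of distributions.

For $z\in\Omega$, each one-dimensional projection of $X_j(z)$ has variance at most $(j+\kappa)/(4\pi)$. Indeed, the unit squares within distance $1$ of $z$ contribute $O(1)$. By Jensen's inequality, the others contribute at most
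$$\int_1^{\kappa e^j}\!\!\int_0^{2\pi}\frac{\cos^2\theta}{4\pi^2r^2}\,r\,d\theta\,dr .$$
Thus $\mathbb P(|X_j(z)|>t)\le\exp\{-2\pi t^2/(j+\kappa)\}$. The inequality $x^2/y\ge2x-y$ gives
$$2\pi t_*^2/(j+\kappa)\ge2(1+\delta)N-j-\kappa .$$
Hence $\mathbb E(|X_j(z)|-t_*)_+\le\kappa\sqrt N\,e^jL^{-2-2\delta}$.

For $j<J$ we have $\operatorname{Var}D_j(z)\le e^{-2j}$. For $j>0$, the function $D_j$ is Lipschitz with constant $\kappa e^{-j}\max|D|$. By Markov's inequality and a union bound over scales and lattice points, with probability tending to $1$,
$$\int_\Omega(|X_j|-t_*)_+\le e^jL^{-\delta},\qquad\|D_j\|_\infty\le\kappa\sqrt N\,e^{-j}\qquad\text{for all }j.\tag{7}$$

Let $\square$ be the unit square centered at $0$, and let $\nu(x)=\int_{x+\square}\beta*\beta*\mathbf 1_\square$. This is an even probability kernel on $\mathbb Z^2$, of range at most $3N^2$. By (2), $\nabla a-\nu*\nabla a$ has squared norm $O(\log N)$ on $\{|x|\le6N^2\}$, and is $O(N^2|x|^{-2})$ elsewhere. So, with probability tending to $1$,
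$$|\nabla a*(D-\nu*D)|\le\kappa\sqrt{N\log N}\quad\text{on all edges of }Q_{L+1}.\tag{8}$$

Identify each edge of $Q_{L+1}$ with its midpoint, and define capacities
$$w(e)=(1+\delta)(\beta*\beta*Y)(e)+N^{3/5},\qquad Y=\min\big(t_*,\max_j|X_j|\big).$$
On $\Omega$ we have $\mathbb EY^3\le\kappa(N\log N)^{3/2}$, so $\mathbb Ew(e)^3=o(N^2)$. With probability tending to $1$,
$$\sum_ew(e)^3\le L^2N^2.\tag{9}$$

Assume (7)–(9). We will find $\phi$ with $\Delta\phi\ge D$ on $Q_L$ and $|\nabla\phi|\le w$. This suffices, after decreasing $\delta$, for two reasons. First, $w\le(1+\delta)t_*+o(N)$. Second, Morrey's inequality for the bilinear interpolation of $\phi$ bounds its oscillation by $\kappa L^{1/3}(\sum_e w(e)^3)^{1/3}\le\kappa LN^{2/3}$, and we may subtract a constant.

**Step 2: the dual variable.** Let $u\ge0$ be supported in $Q_L$, and let $p$ be supported on the edges of $Q_{L+1}$, with $\operatorname{div}p=\Delta u$. By Farkas' lemma, it is enough to show that every such pair satisfies
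$$\langle D,u\rangle\le\sum_ew(e)|p(e)|.\tag{10}$$
If $p=0$ then $u=0$, so normalize $\|p\|_1=1$. Since $u=a*\operatorname{div}p$, (2) gives $\|\nabla u\|_1\le\kappa N$. Summation by parts and (8) give
$$|\langle D,u-\nu*u\rangle|\le\kappa\sqrt{N\log N}.\tag{11}$$

The field $\nabla u-p$ is divergence free. It therefore has a stream function $v$ on the faces, vanishing on faces outside $Q_{L+1}$. Writing $d_k$ for the difference in direction $k$, this means
$$p=d_1u-d_2v\ \text{ on horizontal edges},\qquad p=d_2u+d_1v\ \text{ on vertical edges}.$$
In particular $\|\nabla v\|_1\le\kappa N$.

Define $F=\beta*(\tilde u+i\tilde v)$. Then $\operatorname{Re}F\ge0$ and
$$\langle D,\nu*u\rangle=\operatorname{Re}\int\tilde D\,(\beta*F),\qquad\|F\|_2\le\kappa\|\nabla F\|_1\le\kappa N,\tag{12}$$
where we used the planar Sobolev inequality.

The derivatives of $\tilde u$ and $\tilde v$ are sums of length measures on unit segments centered at edge midpoints, weighted by the differences of $u$ and $v$. Replacing a segment by a unit mass at its center changes its convolution with $\beta$ by at most $\kappa N^{-2}$ in $L^1$. Hence
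$$|\bar\partial F|\le\sum_e|p(e)|\,\beta(\cdot-e)+\mathcal E,\qquad\|\mathcal E\|_1\le\kappa/N.\tag{13}$$

**Step 3: one scale for each layer.** Let $H_s=\Theta_s(F)$. Then $F=\int H_s\,ds$, and the chain rule gives $\bar\partial H_s=\Theta_s'(F)\,\bar\partial F$. By Lemma 5.1 and (12),
$$\int|\bar\partial H_s|\,ds\le(1+\delta)|\bar\partial F|,\qquad\|H_s\|_\infty\le\kappa_\delta e^s,\qquad\|H_s\|_1\le\kappa_\delta N^2e^{-s}.$$

Each $\beta*H_s$ is smooth and supported in $\Omega$. Pair it with (6), and use the bounds $|X_j|\le Y+(|X_j|-t_*)_+$ and $\|\bar\partial(\beta*H_s)\|_\infty\le\kappa\|H_s\|_\infty$. By (7), for every $j$,
$$\Big|\int\tilde D\,(\beta*H_s)\Big|\le\int(\beta*Y)|\bar\partial H_s|+\kappa_\delta L^{-\delta}e^{j+s}\mathbf 1_{j>0}+\kappa_\delta N^{5/2}e^{-j-s}\mathbf 1_{j<J}.$$

Put $y=\delta N/2-s$, and take $j$ to be an element of $\{0,\dots,J\}$ closest to $y$. The last two terms equal
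$$\kappa_\delta L^{-\delta/2}\big(e^{j-y}\mathbf 1_{j>0}+N^{5/2}e^{y-j}\mathbf 1_{j<J}\big).$$
Their integral over $y\in\mathbb R$ is at most $\kappa_\delta N^{7/2}L^{-\delta/2}=o(1)$. Integrating over $s$, and using (12), (13) and $Y\le t_*$, we obtain for large $L$
$$\langle D,\nu*u\rangle\le(1+\delta)\sum_e|p(e)|\,(\beta*\beta*Y)(e)+\kappa .$$
Together with (11), this proves (10). $\square$

### 5.2 No storage

Here and in Section 5.3, fix a small $\delta>0$ and set
$$\ell=\lceil1+C/(\delta\mu)\rceil,\qquad L=\lceil\kappa'_\delta\,(2+(C+S)/\mu)\rceil .$$
Choose $\kappa'_\delta$ so large that $(C+S)/L\le\delta\mu$ and that Lemma 3.2 gives the following. Whenever $f\ge0$ is supported in $Q_L$ and $\|f\|_2\le4c\le4C$, there is $\phi_1$ with
$$\Delta\phi_1\ge f-\kappa\delta\mu,\qquad|\nabla\phi_1|\le c+\kappa\delta C,\qquad|\phi_1|\le\delta CL.\tag{14}$$

*Proof of achievability in Theorem 1.* For $m\ge\sqrt{2\pi}$ the trivial bound $\varepsilon^*\le1$ suffices. Let $m<\sqrt{2\pi}$ and $c_*=(1-m/\sqrt{2\pi})C$. Then $L\to\infty$ and $\log L=(m+o(1))C$.

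Let $\mathcal G$ be the set of demands $D'$ on $Q_L$ for which some $\phi_0$ satisfies
$$\Delta\phi_0\ge D',\qquad|\nabla\phi_0|\le C-c_*+\delta C,\qquad|\phi_0|\le\delta CL .$$
This set is closed, and its probability tends to $1$ by Theorem 3(a).

In each slot, Lemma A.1 with $T=1$ maps $D$ to some $D'\in\mathcal G$. Put $c=c_*-\kappa_0\delta C$, where $\kappa_0$ is a large absolute constant. If $\|D-D'\|_2\le4c$, use the phases $\phi_0+\phi_1$, with $\phi_1$ given by (14) for $f=|D-D'|$. Otherwise stay idle.

This is a local scheme with $C'=(1-\kappa_0\delta+\kappa\delta)C$, $A=2\delta CL$ and $\mu'=\kappa\delta\mu$. By Lemma A.1 and Markov's inequality, it fails with probability at most $2^{1/\delta}e^{-8(1-\delta)c^2}$. Lemma 3.3 applies when $\kappa_0$ is large and $\delta$ is small. Let $C\to\infty$ and then $\delta\to0$. $\square$

### 5.3 With storage

*Proof of achievability in Theorem 2.* We serve typical demands with a linear filter modeled on those of [1]. Let $U=S+\mu$, $r=1+C/U$ and $\alpha(\theta)^2=4-2\cos\theta_1-2\cos\theta_2$. Let $\mathbf K$ be the filter on $\mathbb Z^2$ with multiplier $k=\min(1,r\alpha)$. For demands supported in $Q_L$, define $b(0)=0$ and
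$$b(t+1)=(\mathbf I-\mathbf K)(b(t)-D(t)),\qquad-\Delta\phi_0(t)=\mathbf K(b(t)-D(t)).$$
The second equation is solved with the integrable multiplier $k/\alpha^2$. We subtract a constant so that $\phi_0(t)$ vanishes at the origin. These definitions give
$$\Delta\phi_0(t)-(b(t+1)-b(t))=D(t).$$

Parseval's identity and the bound $1-(1-k)^2\ge k$ show that
$$\operatorname{Var}b_x(t)\le\kappa\int_{r\alpha<1}\frac{d\theta}{r\alpha}\le\frac\kappa{r^2},\qquad\operatorname{Var}\nabla\phi_0(t)(e)\le\kappa\int\frac{k}{\alpha^2}\,d\theta\le\kappa\log(1+r),$$
with integrals over $[-\pi,\pi]^2$. Restricting the noise to $Q_L$ only lowers these variances.

Let $\mathcal G$ be the set of demand sequences for which $|b|\le\delta U$ and $|\nabla\phi_0|\le\delta C$ on $Q_{L+1}$ throughout the $2L$ slots. By (5), $\log L\cdot\log(1+r)=o(C^2)$. Also $1/r\le U/C$. A union bound over $O(L^3)$ variables therefore gives $\mathbb P(\mathcal G)\to1$.

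Use Lemma A.1 to produce $D'\in\mathcal G$ causally, and run the filter on $D'$. Put $\eta=1-\kappa_0\delta$, with $\kappa_0\ge2$ a large absolute constant, and let
$$f(t)=|D(t)-D'(t)|,\qquad\lambda(t)=\big(\|f(t)\|_2-\eta(4C+\mu)\big)_+ .$$
For any vector $f\ge0$ and any scalar $\lambda\ge0$,
$$\|(f-\lambda)_+\|_2\le(\|f\|_2-\lambda)_+ .\tag{15}$$
Indeed, if $g=(f-\lambda)_+\ne0$, then $\|f\|_2^2\ge\|g\|_2^2+2\lambda\|g\|_1+\lambda^2\ge(\|g\|_2+\lambda)^2$.

By (15), the vector $(f(t)-\lambda(t)-\eta\mu)_+$ has norm at most $4\eta C$. Let $\phi_1(t)$ serve it as in (14). Use the controls
$$\phi(t)=\phi_0(t)+\phi_1(t),\qquad B(t)=(1-\delta)S+\frac SU\,b(t)-\sum_{s<t}\lambda(s),$$
and stay idle from the first slot $t$ with $\sum_{s\le t}\lambda(s)>\eta S$ onward.

Before that slot, $B\in[0,S]$, and the left side of (4) equals
$$D'(t)+\frac\mu U\big(b(t+1)-b(t)\big)+\Delta\phi_1(t)+\lambda(t)\ \ge\ D(t)-(\eta+\kappa\delta)\mu .$$
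Moreover $|\nabla\phi|\le(\eta+\kappa\delta)C$ and $|\phi|\le\kappa\delta CL$. So Lemma 3.3 applies when $\kappa_0$ is large.

Suppose the scheme becomes idle, and let $T\ge1$ be the number of slots with $\lambda(t)>0$. The norms $\|f(t)\|_2$ in these slots sum to more than $\eta(S+(4C+\mu)T)$. By Cauchy–Schwarz, $\frac12\sum_t\|f(t)\|_2^2>\eta^2\mathcal I$. By Lemma A.1, this has probability at most $2^{1/\delta}e^{-(1-\delta)\eta^2\mathcal I}$. Since $\mathcal I\ge8C^2\to\infty$ and $\delta$ is arbitrary, the claim follows. $\square$

## 6 Performance limits

### 6.1 No storage

The ordinary cutset bound allows a square $Q_R$ to import about $8Rc$ through lines of capacity $c$. Under the phase constraint, the part of the flow that the controller chooses varies slowly along a typical cut. Each stretch of the cut is then limited by the line that the noise loads most.

**Lemma 6.1.** *Fix $M\ge1$. There are sets $\mathcal T_R$ of demands on $Q_{2R}$, with probability tending to $1$ as $R\to\infty$, having the following property. Let $D\in\mathcal T_R$, and let $\phi$ on $Q_{2R+1}$ satisfy $|\nabla\phi|\le c\le M\log R$. If $g=\Delta\phi-D$ satisfies $\sum_{Q_{2R}}g_-\le MR$, then*
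$$\sum_{Q_R}g\le8R\Big(c-(1-o(1))\frac{\log R}{\sqrt{2\pi}}\Big),$$
*where the $o(1)$ term depends only on $R$ and $M$.*

*Proof.* Here constants may depend on $M$. Let $N=\log R$ and $\phi_0=a*(D\mathbf 1_{Q_{2R}})$. By (2), the differences of $\phi_0$ in $Q_{2R+1}$ have variance at most $\kappa N$. They are therefore all at most $\kappa N$ in absolute value with probability tending to $1$. We include this condition in $\mathcal T_R$.

**Step 1: regularity of the controlled part.** Let $\psi=\phi-\phi_0$, shifted so that $\psi(0)=0$. Then $\Delta\psi=g$ on $Q_{2R}$, $|\nabla\psi|\le\kappa N$ and $|\psi|\le\kappa RN$. The divergence theorem gives $\sum g\le\kappa RN$, and hence $\|g\|_1\le\kappa RN$.

Take a cutoff $\chi$, smooth on scale $R$, that equals $1$ on $Q_{3R/2}$ and $0$ outside $Q_{2R-1}$. Then $\|\Delta(\chi\psi)\|_1\le\kappa RN$. Since $\chi\psi=a*\Delta(\chi\psi)$, (2) shows that the absolute second differences of $\psi$ in $Q_{3R/2}$ sum to at most $\kappa RN^2$.

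**Step 2: averaging over cuts.** Let $d_0=\lfloor R/N\rfloor$ and $\ell=\lfloor R/N^3\rfloor$. For each integer $r\in(R,R+d_0]$, orient outward the $8r+4$ edges leaving $Q_r$. Divide each of the four sides into segments $I$ of between $\ell$ and $2\ell$ consecutive edges.

Put $M_I=\max_I\nabla\phi_0$. At an edge attaining this maximum, $\nabla\psi\le c-M_I$. Therefore
$$\sum_I\nabla\psi\le|I|\,\big(c-M_I+\operatorname{osc}_I\nabla\psi\big).$$
By Step 1, the oscillations over all segments of all the cuts sum to at most $\kappa RN^2$. The sum of $\nabla\psi$ over the edges leaving $Q_r$ is $\sum_{Q_r}g\ge\sum_{Q_R}g-MR$. Averaging over $r$ gives
$$\sum_{Q_R}g\le8Rc-\frac1{d_0}\sum_I|I|\,M_I+\kappa R.\tag{16}$$

**Step 3: the maximum on a segment.** We use the standard comparison with a branching random walk (see, e.g., [16]). Let $e,e'\in I$ be at distance $d$. Retain only the demands within distance $d/10$ of either edge. Then (2) gives
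$$\mathbb E\big(\nabla\phi_0(e)-\nabla\phi_0(e')\big)^2\ge\frac{\log d}{2\pi}-\kappa .$$

Fix a large integer $b$, and let $k$ be maximal with $(2b)^{k+1}\le\ell$. Consider the edges of $I$ at positions $\sum_{j=1}^k\omega_j(2b)^j$, where $\omega\in\{0,\dots,b-1\}^k$. If the highest index at which two words differ is $j$, the corresponding edges are at distance at least $b^j$. Their mean square difference is then at least $2jv$, where $v=(\log b)/(4\pi)-\kappa>0$.

The number $2jv$ is exactly the mean square difference for a $b$-ary branching random walk with $k$ generations and $\mathsf N(0,v)$ steps. The Sudakov–Fernique inequality states that, of two centered Gaussian families, one with uniformly larger mean square differences has the larger expected maximum. Following the best child in each generation, we obtain
$$\mathbb EM_I\ge k\sqrt v\;\mathbb E\max(\xi_1,\dots,\xi_b),$$
with $\xi_i$ independent standard Gaussians. Now $k\sim N/\log(2b)$ as $R\to\infty$, and $\mathbb E\max_i\xi_i\sim\sqrt{2\log b}$ as $b\to\infty$. Hence $\mathbb EM_I\ge(1-o(1))N/\sqrt{2\pi}$, uniformly in $I$.

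The variance of a Gaussian maximum is at most the largest individual variance, so $\operatorname{Var}M_I\le\kappa N$. The random sum in (16) thus has standard deviation at most $\kappa R\sqrt N$. By Chebyshev's inequality, it is at least $(1-o(1))\,8RN/\sqrt{2\pi}$ with probability tending to $1$. Including this condition in $\mathcal T_R$ completes the proof. $\square$

*Proof of Theorem 3(b).* Apply Lemma 6.1 with $R=\lfloor L/2\rfloor$, $M=1$ and $c=(1-\delta)\log L/\sqrt{2\pi}$. A solution with $|\nabla\phi|\le c$ would have $g\ge0$, whereas the bound of the lemma is negative. $\square$

*Proof of the converse in Theorem 1.* The case $m=0$ is covered by Section 6.2. Let $0<m<\sqrt{2\pi}$, fix $\delta>0$, and put
$$R=\lfloor1/\mu\rfloor,\qquad c'=(1-m/\sqrt{2\pi}+\delta)C,\qquad h=(2c'/R)\,\mathbf 1_{Q_R}.$$
Then $\log R=(m+o(1))C$. Take $M=26+2/m$ in Lemma 6.1.

Suppose that in some slot $D-h\in\mathcal T_R$, and that the fast generation and overloads in $Q_{2R+1}$ total at most $1$. Then $|\nabla\phi|\le C+1\le M\log R$ there. By (1),
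$$g:=\Delta\phi-(D-h)=h-\mu+W .$$
Consequently $\sum_{Q_{2R}}g_-\le26R$ and $\sum_{Q_R}g\ge8Rc'-\kappa R$. For large $C$ this contradicts Lemma 6.1. So the total violation exceeds $1$ whenever $D-h\in\mathcal T_R$, whatever the controller does.

A Gaussian change of measure, restricted to $\langle h,D\rangle\le0$, gives
$$\mathbb P(D-h\in\mathcal T_R)=\mathbb E\big\{\mathbf 1_{\mathcal T_R}(D)\,e^{-\langle h,D\rangle-\|h\|_2^2/2}\big\}\ge\tfrac13e^{-\|h\|_2^2/2}.$$
We have $\|h\|_2^2/2=(8+o(1))c'^2$. Averaging over translates of the box yields
$$\varepsilon_{\rm tot}\ge\kappa^{-1}R^{-2}\exp\{-(8+o(1))c'^2\}.$$
Since $\log R=o(C^2)$, letting $\delta\to0$ proves the claim.

Finally, increasing $\mu$ cannot increase the optimal cost, because the extra energy can be dumped. The case $m\ge\sqrt{2\pi}$ follows by comparison with $\mu=e^{-m'C}$ and letting $m'\uparrow\sqrt{2\pi}$. $\square$

Retuning the LQ filters cannot give the exponent of Theorem 1 when $m<\sqrt{2\pi}$.

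**Proposition 6.2.** *In the setting of Theorem 1 with $\sigma=1$ and $m<\infty$, let $W(t)=\mu-\mathbf PD(t)$ for a translation-invariant linear filter $\mathbf P$. For all large $n$, $\log(1/\varepsilon_{\rm tot})\le O(C^2/\log(C/\mu))$.*

*Proof.* Let $P(\theta)$ be the multiplier of $\mathbf P$. The variance of $W_x$ is the average of $|P|^2$ over frequencies. If it is at least $\mu/C$, the fast generation cost is at least $\sqrt{\mu/C}\;\mathbb P(\xi>1+\sqrt{\mu C})$, with $\xi$ standard Gaussian. The exponent is then at most $O(\log(C/\mu)+\mu C)$, which suffices.

Otherwise $|P|\le1/2$ outside a fraction $4\mu/C$ of the frequencies. The variances of a horizontal and a vertical flow add up to $n^{-2}\sum_{\theta\ne0}|1-P|^2/\alpha^2$. Since $\alpha(\theta)\le|\theta|$, this is at least $\kappa^{-1}\log(C/\mu)$. The Gaussian tail of the flows gives the claim. $\square$

### 6.2 With storage

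*Proof of the converse in Theorem 2.* This is the single-node argument of [1], with its constant retained. Let $T$ attain the minimum defining $\mathcal I$. Then $T\le1+S/(4C)$ and $\mathcal I\ge\max(8C^2,8CS)$, so $\log T=o(\mathcal I)$.

Suppose the demands at a node over $T$ consecutive slots sum to more than $S+(4C+\mu)T+1$. Summing (1) shows that the fast generation at that node and the overloads of its four lines total at least $1$ over these slots. This event has probability $e^{-(1+o(1))\mathcal I}$. Averaging over nodes and time windows gives
$$\varepsilon_{\rm tot}\ge(\kappa T)^{-1}e^{-(1+o(1))\mathcal I}.$$
Condition (5) is not used here. For $S=0$ and $\mu=o(C)$ we have $\mathcal I=(8+o(1))C^2$, which is the converse in Theorem 1 for $m=0$. $\square$

## A A probabilistic lemma

**Lemma A.1.** *Let $D(0),\dots,D(T-1)$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $\mathcal G\subseteq(\mathbb R^d)^T$ be a Borel set of probability greater than $1/2$, and let $\delta\in(0,1)$. There are vectors $D'(t)$, each a measurable function of $D(0),\dots,D(t)$, such that $D'\in\mathcal G$ and*
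$$\mathbb E\exp\Big\{\frac{1-\delta}2\sum_t\|D(t)-D'(t)\|_2^2\Big\}\le2^{1/\delta}.$$

*Proof.* Let $q=(1-\delta)/\delta$, and let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. Suppose $G\ge0$ is upper semicontinuous and compactly supported, with $\int G\gamma>0$. Define
$$H(z)=\min_y\,G(y)^{-q}\,e^{(1-\delta)\|z-y\|^2/2}.$$
The minimum is finite and attained. For all $z$ and $y$,
$$\big(H(z)\gamma(z)\big)^\delta\big(G(y)\gamma(y)\big)^{1-\delta}\le e^{\delta(1-\delta)\|z-y\|^2/2}\gamma(z)^\delta\gamma(y)^{1-\delta}=\gamma\big(\delta z+(1-\delta)y\big).$$
By the Prékopa–Leindler inequality, $(\int H\gamma)^\delta(\int G\gamma)^{1-\delta}\le1$. Equivalently,
$$\int H\gamma\le\Big(\int G\gamma\Big)^{-q}.\tag{17}$$

Replace $\mathcal G$ by a compact subset of probability at least $1/2$. Let $G_t(y_0,\dots,y_{t-1})$ be the probability that $(y_0,\dots,y_{t-1},D(t),\dots,D(T-1))\in\mathcal G$. These functions are upper semicontinuous and compactly supported.

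At time $t$, take $G=G_{t+1}(D'(0),\dots,D'(t-1),\cdot)$ and $z=D(t)$. Let $D'(t)$ be the lexicographically first minimizer in the definition of $H(z)$. By induction, $G_t(D'(0),\dots,D'(t-1))>0$ for all $t$. Since $G_T=\mathbf 1_{\mathcal G}$, we have $D'\in\mathcal G$.

By (17), the process
$$G_t\big(D'(0),\dots,D'(t-1)\big)^{-q}\exp\Big\{\frac{1-\delta}2\sum_{s<t}\|D(s)-D'(s)\|_2^2\Big\}$$
is a supermartingale, with initial value at most $2^q\le2^{1/\delta}$. Taking $t=T$ proves the lemma. $\square$
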